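# Kac–Rice Tests at Every Knot in Adaptive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kac–Rice test of Taylor, Loftus and Tibshirani turns the first knot of a regularized regression problem into an exact p-value for the global null. We extend it to every knot of a least angle path, which we define for an arbitrary seminorm penalty. Given the selected faces, the joint density of the knots is a polynomial times a product of Gaussian densities, restricted to a convex set. No smoothness of the penalty and no condition on the design is needed. This gives exact tests of the successive models, with known or unknown variance, and independent p-values. For the nuclear norm, it extends the classical density of Gaussian singular values to general designs, including matrix completion. For principal components, we also prove that a modified test is valid in finite samples for a fixed hypothesis on the rank, and that the existing conditional singular value test is not.

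*AMS subject classifications:* 62M40, 62J05, 62H25.
*Keywords:* least angle regression, selective inference, convex analysis, rank tests.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a compact convex set containing the origin, and let
$$
\lambda_1=\max_{\eta\in\mathcal K}\eta^Ty,\qquad y\sim N(\mu,\sigma^2I).
$$
In regularized regression, $\lambda_1$ is the first knot, the value of the tuning parameter at which the fit stops being trivial. Taylor, Loftus and Tibshirani (2016), cited below as TLT, found its conditional distribution for a general class of penalties. Their Theorem 1 is the resulting exact test of the global null. They left open its extension to later knots, where one asks whether the model built so far already contains the signal.

Such extensions have since been found for particular penalties. Tibshirani et al. (2016) treat least angle regression, and Azaïs and De Castro (2022) give the joint law of its knots. Choi, Taylor and Tibshirani (2017) treat the nuclear norm with the identity design. For general smooth Gaussian fields, Azaïs, Dalmao and De Castro (2024) give the law of the first knot conditional on the second.

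We obtain the joint law of any number of least angle knots, for every penalty of the form considered by TLT and every design. We begin with a case that the results above do not cover.

### 1.1 Example: the nuclear norm

Let $y\sim N(X(B_0),\sigma^2I)$, where $B_0$ is an $a\times b$ matrix, $a\ge b$, and $X$ is a linear map with adjoint $X^*$. In matrix completion, $X$ records a subset of the entries. Write $s_1\ge\dots\ge s_b$ for singular values. The first knot is $\lambda_1=s_1(X^*y)$.

Take the tangent space to the rank one matrices at the leading singular pair of $X^*y$, and regress $y$ on its image under $X$. Move the residual in a straight line from $r_1=y$ toward the least squares residual. The leading singular pair of $X^*r$ stays fixed, and its singular value decreases until a second one ties with it. This happens at a value $\lambda_2$ and a residual $r_2$. Now repeat with rank two, and so on.

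After $k$ steps we have an orthogonal decomposition $y=\lambda_1e_1+\dots+\lambda_ke_k+w_k$. Condition on $w_k$ and on the selected singular pairs. When the steps are generic, in a sense that can be checked from the data (Section 5.3), the density of $(\lambda_1,\dots,\lambda_k)$ at $z$ is proportional to
$$
\prod_{j=1}^k\Big[\phi\Big(\frac{z_j-\theta_j}{\sigma_j}\Big)\,z_j^{a-b}\prod_{i=j+1}^b\big(z_j^2-s_i(X^*r_j')^2\big)\Big]
\tag{1}
$$
on an explicit convex set. Here $\phi$ is the standard normal density, $\sigma_j=\sigma/\|e_j\|$, and $\theta_j=e_j^TX(B_0)/\|e_j\|^2$. The vector $r_j'$ is the $j$th residual when the knots are set to $z$, and it is affine in $z$.

For the identity design, the knots are the singular values of $y$, and (1) contains their familiar Vandermonde factor. For a general design, (1) gives an exact pivot for $\theta_k$ by one-dimensional integration.

Section 2 defines the general path and states the main result, Theorem 1. Sections 3 and 4 prove it. Section 5 works out examples, Section 6 treats fixed hypotheses on the rank, and Section 7 discusses limitations and related work.

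## 2. General regularized regression problems

Following TLT, consider
$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\mathcal P(\beta),\qquad \mathcal P(\beta)=\sup_{u\in C}u^T\beta,
\tag{2}
$$
where $C$ is closed and convex and contains $0$ in its relative interior. The response is Gaussian with covariance $\sigma^2\Sigma$, and $\Sigma$ is known. Let $P$ project onto $XC^\perp$, the unpenalized part of the model. The first knot is
$$
h(y)=\max_{\eta\in C^\circ}\ \eta^TX^T(I-P)y.
$$
The polar set $C^\circ$ is the sum of $C^\perp$ and a compact set containing $0$. So $h$ is finite, nonnegative, convex and positively homogeneous.

Replace $y$ by $(I-P)y$, and choose coordinates on the range of its covariance that whiten it. If $\Sigma$ is singular, we assume that the mean of $(I-P)y$ lies in this range, as it does under the global null. From now on, therefore,
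$$
y\sim N(\mu,\sigma^2I_n),
$$
and the global null $\mathcal P(\beta_0)=0$ implies $\mu=0$.

### 2.1 The least angle path

The *faces* of a convex function on an open convex set are the maximal relatively open convex sets on which it is affine. They partition the domain (Rockafellar, 1970, Theorem 18.2, applied to the epigraph).

A face $F$ of $h$ is a cone, open in its span $L$, and $h$ agrees on $F$ with a linear functional $\ell$ on $L$. By convexity $h\ge\ell$ on $L$, and
$$
\bar F=\{r\in L:h(r)\le\ell(r)\}.
\tag{3}
$$
The relative boundary of $F$ is a union of faces of lower dimension.

Start from $r_1=y$ and $\lambda_1=h(y)$. If $\lambda_k=h(r_k)>0$, let $F_k$ be the face containing $r_k$, with span $L_k$ and functional $\ell_k$. Put
$$
N_k=\{r\in L_k:\ell_k(r)=0\},\qquad M_k=N_k^\perp .
$$
We call $M_k$ the *model* after $k$ steps. For the lasso and group lasso it is the span of the active predictors.

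Let $c_k$ be the shortest vector in $L_k$ with $\ell_k(c_k)=1$. Then $c_k\in M_k$, and $r_k=\lambda_kc_k+w_k$ with $w_k\in N_k$. Move toward $w_k$ as far as the face allows:
$$
\lambda_{k+1}=\min\{\lambda:\lambda c_k+w_k\in\bar F_k\},\qquad r_{k+1}=\lambda_{k+1}c_k+w_k.
\tag{4}
$$
We have $0\le\lambda_{k+1}=h(r_{k+1})<\lambda_k$. The point $r_{k+1}$ is on the relative boundary of $F_k$, so the dimension of the face drops. Hence $\lambda_{m+1}=0$ for some $m=m(y)\le n$, and the path stops there. It is defined for every $y$.

Set $c_0=0$, $w_0=y$, $M_0=\{0\}$, $N_0=\mathbb R^n$ and $\lambda_0=\infty$. For $k\le m$, define
$$
e_k=c_k-c_{k-1},\qquad \sigma_k=\frac{\sigma}{\|e_k\|},\qquad \theta_k=\frac{e_k^T\mu}{\|e_k\|^2}.
$$
Lemma 1 below shows that the $e_k$ are nonzero and orthogonal, and that $y=\sum_{j\le k}\lambda_je_j+w_k$. Thus $\theta_k$ is the population counterpart of $\lambda_k$.

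### 2.2 A sequence of null hypotheses

At the $k$th knot we test whether the model selected before that knot is adequate:
$$
H_k:\ \mu\in M_{k-1}.
$$
The first hypothesis is the global null. Under $H_k$ we have $\theta_j=0$ for all $j\ge k$, again by Lemma 1.

Since $H_k$ depends on the data, we condition on the *flag* $\mathcal F_k=(F_1,\dots,F_k)$. The flag determines $c_j,e_j,M_j,\sigma_j,\theta_j$ for $j\le k$. The *selection event* $\Gamma_k$ is the set of responses with the observed flag. We will see that it is an open convex cone in
$$
E_k=\operatorname{span}(e_1,\dots,e_k)\oplus N_k .
$$
In particular, $\{z:y+(z-\lambda_k)e_k\in\Gamma_k\}$ is an interval, which we denote by $(\mathcal V_k^-,\mathcal V_k^+)$.

### 2.3 Main result and outline of the proof

**Theorem 1 (Kac–Rice test at every knot).** *Let $C$ be any closed convex set with $0$ in its relative interior, let $X$ and $\mu$ be arbitrary, and fix $k\ge1$. Almost surely on $\{m\ge k\}$ there is a homogeneous polynomial $\Pi_k$ on $E_k$, of degree $\dim M_k-k$ and positive on $\Gamma_k$. It depends on the flag but not on $\mu$ or $\sigma$, and it has the following properties.*

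*(i) Given $\mathcal F_k$ and $w_k$, the knots $(\lambda_1,\dots,\lambda_k)$ have density proportional to*
$$
(\Pi_k1_{\Gamma_k})\Big(\sum_{j\le k}z_je_j+w_k\Big)\ \prod_{j\le k}\phi\Big(\frac{z_j-\theta_j}{\sigma_j}\Big).
\tag{5}
$$

*(ii) Let $J_k(z)=\Pi_k(y+(z-\lambda_k)e_k)/\Pi_k(y)$ and*
$$
S_k(\theta)=\frac{\displaystyle\int_{\lambda_k}^{\mathcal V_k^+}J_k(z)\,\phi\big((z-\theta)/\sigma_k\big)\,dz}{\displaystyle\int_{\mathcal V_k^-}^{\mathcal V_k^+}J_k(z)\,\phi\big((z-\theta)/\sigma_k\big)\,dz}.
\tag{6}
$$
*Then $S_k(\theta_k)\sim\mathrm{Unif}(0,1)$ given $\mathcal F_k$. In particular, $S_k=S_k(0)$ is uniform given $\mathcal F_k$ whenever $H_k$ holds.*

*(iii) If $C$ is semialgebraic, the map $y\mapsto e_k$ has a Jacobian matrix $\nabla e_k$ at almost every $y$ with $m\ge k$, and*
$$
J_k(z)=\det\big(I+(z-\lambda_k)\nabla e_k\big).
$$

The proof rests on two observations. First, conditioning on a face of any convex function multiplies a density by a polynomial. Second, once $\mathcal F_k$ is fixed, $\lambda_{k+1}$ is a convex function of $w_k$, and the faces of this function correspond to the possible values of $F_{k+1}$. The first observation can therefore be applied once at each knot.

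### 2.4 Discussion of assumptions

TLT assume that $C^\circ$ is stratified into smooth manifolds and that the maximized process is Morse. Parts (i) and (ii) need neither assumption.

In their setting, $L_1$ is the orthogonal complement of the image of the tangent space at the maximizer, and $\sigma_1$ and $\mathcal V_1^\pm$ are their $\sigma_{\eta^*}$ and $\mathcal V^\pm_{\eta^*}$. Both pivots are then the conditional survival function of $\lambda_1$ along the same line. So their Theorem 1 is the case $k=1$ of (ii).

The semialgebraic condition serves only to make the weight computable. It holds for polyhedral penalties, for the group lasso and its overlapping versions, and for matrix and tensor nuclear norms.

## 3. Characterization of the selection event

This section is deterministic.

**Lemma 1.** *For $k\le m$ we have $M_{k-1}\subset M_k$ and $0\ne e_k\in N_{k-1}\cap M_k$. Moreover,*
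$$
y=\sum_{j\le k}\lambda_je_j+w_k
$$
*is an orthogonal decomposition, and $w_k$ is the projection of $y$ onto $N_k$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, the inclusion $F_k\subset\bar F_{k-1}$ shows that $L_k\subset L_{k-1}$ and that $\ell_k$ is the restriction of $\ell_{k-1}$. Hence $N_k\subset N_{k-1}$, and $e_k=c_k-c_{k-1}$ lies in $N_{k-1}\cap M_k$.

If $e_k=0$, then $c_{k-1}\in L_k$. So $r_k-\epsilon c_{k-1}\in F_k\subset\bar F_{k-1}$ for small $\epsilon>0$, contradicting the minimality in (4).

Finally, $r_k=\lambda_kc_{k-1}+w_{k-1}=\lambda_kc_k+w_k$. Thus $w_{k-1}=\lambda_ke_k+w_k$, and the decomposition follows by iteration. ∎

For a point $y'=\sum_{j\le k}z_je_j+w$ of $E_k$, with $w\in N_k$, define
$$
r_j'=z_jc_j+\sum_{j<i\le k}z_ie_i+w,\qquad j\le k.
\tag{7}
$$
Then $r_j'\in L_j$ is linear in $y'$, and $\ell_j(r_j')=z_j$. Also $r_1'=y'$ and $r_j'=r_{j+1}'+(z_j-z_{j+1})c_j$.

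**Lemma 2.** *The selection event is the open convex cone*
$$
\Gamma_k=\{y'\in E_k:\ z_1>\dots>z_k,\ \ r_j'\in F_j\text{ for all }j\le k\}.
$$
*The closure of $(\mathcal V_k^-,\mathcal V_k^+)$ consists of the $z\le\lambda_{k-1}$ satisfying*
$$
h(zc_k+w_k)\le z,\qquad h\big(r_j+(z-\lambda_k)e_k\big)\le\lambda_j\quad(j<k).
\tag{8}
$$
*Consequently $\lambda_{k+1}\le\mathcal V_k^-$ and $\mathcal V_k^+\le\lambda_{k-1}$. Both are equalities if $h(c_j)\le1$ for all $j\le k$.*

*Proof.* A response with flag $\mathcal F_k$ has the same $c_j$, $e_j$ and $N_j$ as $y$. By Lemma 1 it belongs to the displayed set, with knots $z_j$ and residuals $r_j'$.

Conversely, let $y'$ belong to that set. The point $r'_{j+1}$ lies on the relative boundary of $F_j$, and on the half-line from $r_j'\in F_j$ in direction $-c_j$. There is only one such point, so it is the one produced by (4). By induction, $y'$ has flag $\mathcal F_k$.

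All the constraints are open and convex, and they hold at $y$. The closure of the interval is therefore obtained by closing each constraint, and (3) gives (8).

If $h(c_j)\le1$, then $c_j\in\bar F_j$. For $\lambda_{k+1}\le z\le\lambda_{k-1}$ we get $r_k'=r_{k+1}+(z-\lambda_{k+1})c_k\in\bar F_k$. Downward induction then gives $r_j'=r'_{j+1}+(z_j-z_{j+1})c_j\in\bar F_j$ for all $j<k$. ∎

**Remark 1.** By (8), $\mathcal V_1^-=\lambda_2$ always. TLT observed numerically that their lower limit is close to the second knot of the solution path. It is exactly the second knot of the least angle path. For the lasso, $h(c_j)\le1$ is an irrepresentability condition of the kind used by Azaïs and De Castro (2022).

## 4. Kac–Rice formulae for the knots

### 4.1 Conditioning on a face

The usual Kac–Rice formula needs a Hessian. In its place we use the Monge–Ampère measure of a finite convex function $g$ on $\mathbb R^s$,
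$$
\mathrm{MA}(g)(A)=\operatorname{vol}\Big(\bigcup_{p\in A}\partial g(p)\Big).
$$
We need one standard fact (see Passare and Rullgård, 2004). For finite convex $g_0,\dots,g_q$ there are nonnegative Radon measures $\nu_I$, indexed by multi-indices of size $s$, such that
$$
\mathrm{MA}\Big(\sum_i\tau_ig_i\Big)=\sum_{|I|=s}\tau^I\nu_I\qquad\text{for all }\tau_0,\dots,\tau_q\ge0.
\tag{9}
$$
The coefficient of $\tau_i^s$ is $\mathrm{MA}(g_i)$.

**Lemma 3.** *Let $f$ be a finite convex function on an open convex set $\Omega\subseteq\mathbb R^d$. The face $G$ of almost every point carries a polynomial $\pi_G$, positive on $G$, with the following property. If $W$ has density $\rho$ on $\Omega$, then given its face $G$ it has density proportional to $\rho\,\pi_G$ with respect to Lebesgue measure on $G$.*

*If $\Omega$ is a cone and $f$ is positively homogeneous, then $\pi_G$ is homogeneous of degree $d-\dim G$.*

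Caravenna and Daneri (2010) proved that these conditional laws are equivalent to Lebesgue measure on the faces. For the transport rays of a Lipschitz function, polynomial densities are known; see Klartag (2017). We give a direct proof of the form we need.

*Proof.* By Bayes' rule, it suffices to treat one strictly positive $\rho$.

A *contact set* is the set on which $f$ agrees with its tangent plane at some point of differentiability. Contact sets are convex, and their relative interiors are faces. Every point of differentiability, and so almost every point, lies in exactly one of them. Contact sets of dimension $0$ need no argument. Those of dimension $d$ are countable in number and have null boundaries, so for them $\pi_G=1$. Fix a dimension $0<q<d$.

*Step 1: volumes of sections.* Split the coordinates as $x=(t,\xi)\in\mathbb R^q\times\mathbb R^{d-q}$, and write $\mathrm{pr}(x)=t$. Choose a nondegenerate simplex $\Delta\subset\mathbb R^q$ with rational vertices $t_0,\dots,t_q$. Choose an integer $R$, and put $\Omega_R=\Omega\cap\{\|x\|<R\}$. There are countably many choices of splitting, simplex and radius.

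Let $\mathcal D$ be the family of $q$-dimensional contact sets $D$ with $\Delta\subset\mathrm{pr}(D\cap\Omega_R)$. Each lies in the graph of an affine map $t\mapsto\xi_D(t)$. Let $p_D$ be the $\xi$-component of the slope of its tangent plane. For $t\in\mathrm{pr}(\Omega_R)$ define the finite convex function
$$
g_t(p)=\sup\{p^T\xi-f(t,\xi):(t,\xi)\in\Omega_R\}.
$$
Let $t\in\mathrm{pr}(D\cap\Omega_R)$. At $p=p_D$ the concave objective is maximized exactly where $(t,\xi)\in D$, that is, at the single interior point $\xi_D(t)$. Hence
$$
\partial g_t(p_D)=\{\xi_D(t)\}.
$$
In particular $p_D$ determines $D$, and we use it as a label. The sets of labels below are projections of Borel sets, so they are universally measurable.

Let $t=\sum_i\tau_iu_i$ be a convex combination. Let $A$ be a measurable set of labels of sets $D$ for which every $u_i$ lies in $\mathrm{pr}(D\cap\Omega_R)$. Since $\xi_D$ is affine and subdifferentials add,
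$$
\operatorname{vol}\{\xi_D(t):p_D\in A\}=\mathrm{MA}(g_t)(A)=\mathrm{MA}\Big(\sum_i\tau_ig_{u_i}\Big)(A).
\tag{10}
$$

*Step 2: relative boundaries are negligible.* Let $A_t$ label the sets $D\in\mathcal D$ that have a relative boundary point in $\Omega_R$ above $t$. Let $t_*$ be the centre of $\Delta$, and let $\omega=\mathrm{MA}(g_{t_*})$, a finite measure.

For each $D$, the set of $t$ with $p_D\in A_t$ lies in the boundary of the convex set $\mathrm{pr}(D)$, so it is null. By Fubini's theorem, $\omega(A_t)=0$ for almost every $t$.

Write $t_*=\tau t+(1-\tau)t'$ with $0<\tau<1$ and $t'\in\Delta$. By (9) and (10),
$$
\omega(A_t)\ge\tau^{d-q}\operatorname{vol}\{\xi_D(t):p_D\in A_t\}.
$$
So the section on the right is null for almost every $t$. Apply Fubini's theorem again, and take the union over the countably many choices in Step 1. Almost every point therefore lies in the relative interior of its contact set.

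*Step 3: the density.* Let $\tau(t)$ be the barycentric coordinates of $t\in\Delta$. Apply (9) to $g_{t_0},\dots,g_{t_q}$, and put $\nu=\sum_I\nu_I$. Parametrize the part of $\bigcup\mathcal D$ above the interior of $\Delta$ by $(p_D,t)$. By (10) and Fubini's theorem, Lebesgue measure on this set is
$$
\Big(\sum_I\tau(t)^I\frac{d\nu_I}{d\nu}(p)\Big)\,dt\,\nu(dp).
$$
The coefficients are nonnegative and sum to one. So the bracket is a polynomial in $t$ that is positive inside $\Delta$.

By uniqueness of conditional distributions, the following holds for almost every face $G$, simultaneously for all choices in Step 1. On the part of $G$ above the interior of $\Delta$, the conditional law has density $\rho$ times a polynomial that is either positive there or identically zero.

These parts form an open cover of the connected set $G$, and the polynomials agree on overlaps. They are therefore a single polynomial $\pi_G$. It is not zero, so it is positive on all of $G$.

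*Step 4: homogeneity.* Let $W$ be standard Gaussian conditioned on the cone $\Omega$. The direction of $W$ determines its face, and $\|W\|\sim\chi_d$ is independent of the direction. In polar coordinates on a $q$-dimensional face, this says $s^{q-1}\pi_G(su)\propto s^{d-1}$ for almost every unit vector $u\in G$. Thus $\pi_G$ is homogeneous of degree $d-q$. ∎

### 4.2 The conditional distribution

Write $d_j=\dim M_j-\dim M_{j-1}$, and let $P_j$ be the orthogonal projection onto $N_j$. We regard a flag as a tuple of closed convex cones. These form a standard Borel space, so regular conditional distributions exist and may be computed in stages.

**Theorem 2 (Law of the response given the flag).** *Let $y$ have any density $\rho$ on $\mathbb R^n$. Almost surely on $\{m\ge k\}$, its conditional density on $E_k$ given $\mathcal F_k$ is proportional to $\rho\,\Pi_k1_{\Gamma_k}$, where*
$$
\Pi_k(y')=\prod_{j=1}^k\pi_j(P_{j-1}y').
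$$
*Here $\pi_j$ is a homogeneous polynomial of degree $d_j-1$ that depends on $\mathcal F_j$ and not on $\rho$. Each factor is positive on $\Gamma_k$.*

*Proof.* For $k=1$, apply Lemma 3 to $h$.

Suppose that the claim holds for $k$, and fix $\mathcal F_k$. The vector $w_k$ lies in $\Omega=P_kF_k$, an open convex cone in $N_k$. On $\Omega$ define
$$
f(w)=\min\{\lambda:\lambda c_k+w\in\bar F_k\},\qquad \iota(w)=f(w)c_k+w .
$$
The function $f$ is finite, convex and positively homogeneous. By (4), $\lambda_{k+1}=f(w_k)$ and $r_{k+1}=\iota(w_k)$.

We claim that $\iota$ maps each face of $f$ onto a face of $h$. If $G$ is a face of $f$, then $\iota(G)$ is a relatively open convex subset of $\bar F_k$. Since $h$ is affine on it, it is contained in one face $F'$ of $h$, which lies in the relative boundary of $F_k$.

For the reverse inclusion, fix $r\in\iota(G)$. Then $r+\epsilon c_k\in F_k$ for some $\epsilon>0$. Any $r'\in F'$ can be written as $\tau r+(1-\tau)r''$ with $0<\tau<1$ and $r''\in F'$. Hence $r'+\tau\epsilon c_k\in F_k$, while $r'\notin F_k$. It follows that $P_kr'\in\Omega$ and $r'=\iota(P_kr')$. So $P_kF'$ is a relatively open convex set containing $G$ on which $f$ is affine. By maximality $P_kF'=G$, which proves the claim.

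Conditioning further on $F_{k+1}$ is therefore the same as conditioning on the face $G$ of $f$ that contains $w_k$. The nonnegative function $f$ is affine on $G$, so it is either zero or positive throughout $G$. The second case is the event $m\ge k+1$, and then
$$
\operatorname{span}G=P_kL_{k+1}=\mathbb Re_{k+1}\oplus N_{k+1}.
$$

By Lemma 3, this conditioning restricts the density of $w_k$ to $G$ and multiplies it by a homogeneous polynomial $\pi_{k+1}$. Its degree is $\dim N_k-\dim N_{k+1}-1=d_{k+1}-1$. The law of $(\lambda_1,\dots,\lambda_k)$ given $w_k$ is unchanged. Multiplying the two densities proves the statement for $k+1$. ∎

### 4.3 The determinant formula

**Lemma 4.** *If $C$ is semialgebraic, then for almost every $y$ with $m\ge k$, and all $t\in\mathbb R^k$ and $s\in\mathbb R$,*
$$
(1+s)^{\dim N_k}\,\frac{\Pi_k\big(y+\sum_jt_je_j+sw_k\big)}{\Pi_k(y)}=\det\Big(I+\sum_jt_j\nabla e_j+s\nabla w_k\Big).
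\tag{11}
$$

*Proof.* The span of the face containing $r$ is the set of $v$ for which $h(r+\epsilon v)+h(r-\epsilon v)=2h(r)$ for some $\epsilon>0$. So every object in Section 2.1 is defined from $C$ by a first-order formula. The set $\{m\ge k\}$ and the maps $y\mapsto e_j,w_k$ are therefore semialgebraic. Hence these maps are smooth on an open subset $O$ of $\{m\ge k\}$ of full measure (Bochnak, Coste and Roy, 1998, Chapter 2).

Fix $t$ and $s>-1$, and let $\Phi(y)=y+\sum_jt_je_j+sw_k$. On each space $E_k$, this formula defines an invertible affine map with determinant $(1+s)^{\dim N_k}$. Let $A\subset O$ be a Borel set of points whose flag is preserved by $\Phi$. Then $\Phi$ is injective on $A$.

Theorem 2 says that Lebesgue measure on $\{m\ge k\}$ is a mixture, over flags, of the measures $\Pi_k\,dy'$ on $\Gamma_k$. Changing variables within each $\Gamma_k$ gives
$$
\operatorname{vol}\Phi(A)=\int_A(1+s)^{\dim N_k}\,\frac{\Pi_k(\Phi(y))}{\Pi_k(y)}\,dy.
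$$
By the area formula, the same volume equals $\int_A|\det\nabla\Phi|\,dy$. The two integrands thus agree at almost every point whose flag is preserved.

Since $\Gamma_k$ is open in $E_k$, the flag of a given $y$ is preserved for all small $(t,s)$. For small $(t,s)$ the determinant is also positive. So for almost every $y$, (11) holds at all rational $(t,s)$ near zero. Both sides are polynomials, so it holds for all $(t,s)$. ∎

### 4.4 The pivotal quantities

*Proof of Theorem 1.* Take $\rho$ in Theorem 2 to be the Gaussian density. By Lemma 1, its value at $\sum_jz_je_j+w$ is $\prod_j\phi((z_j-\theta_j)/\sigma_j)$ times a factor that does not depend on $z$. Conditioning on $w_k$ gives (i).

Now condition also on $\lambda_1,\dots,\lambda_{k-1}$. Then $S_k(\theta_k)$ is the continuous conditional survival function of $\lambda_k$, evaluated at $\lambda_k$, so it is uniform. This gives (ii). Part (iii) is a special case of Lemma 4. ∎

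Let $k_0$ be the first $k$ for which $H_k$ holds. The event $\{k_0=k\}$ is determined by $\mathcal F_{k-1}$. So if we test $H_1,H_2,\dots$ at level $\alpha$ and stop at the first acceptance, the probability of any false rejection is at most $\alpha$. Also, $S_k(\theta)$ increases with $\theta$, by monotone likelihood ratio. Inverting it gives exact selective intervals for $\theta_k$.

The p-values $S_k$ need not be independent, but the joint law supplies a version that is. Fix a horizon $\bar k$ and put $\kappa=\min(\bar k,m)$. Take the density (5) for $\kappa$ knots with all $\theta_j$ set to zero. For $k\le\kappa$, let $Q_k$ be the probability under this density that $z_k>\lambda_k$, given $z_j=\lambda_j$ for $j<k$.

**Corollary 1 (Independent p-values).** *On $\{k_0\le\kappa\}$, the p-values $Q_{k_0},\dots,Q_\kappa$ are independent and uniform given $\kappa$, $\mathcal F_\kappa$, $w_\kappa$ and $\lambda_1,\dots,\lambda_{k_0-1}$. These conditioning variables determine $Q_1,\dots,Q_{k_0-1}$.*

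*Proof.* By (4), the event $\{\kappa=k\}$ is determined by $\mathcal F_k$ and $w_k$, so (5) applies with $k=\kappa$. We have $\theta_j=0$ for $j\ge k_0$, and the remaining $\theta_j$ cancel once the earlier knots are fixed. Thus for $k\ge k_0$, $Q_k$ is the true conditional survival function of $\lambda_k$ given all earlier knots. It is uniform given those knots, which determine the earlier $Q_j$. ∎

This is the condition under which the ForwardStop rule controls the false discovery rate (G'Sell et al., 2016; Fithian et al., 2015).

Finally, suppose that $\sigma$ is unknown and $\dim N_k\ge1$. For $0<\varphi<\pi$ put
$$
y(\varphi)=y-w_{k-1}+\|w_{k-1}\|\Big(\cos\varphi\,\frac{e_k}{\|e_k\|}+\sin\varphi\,\frac{w_k}{\|w_k\|}\Big),
$$
and let $\varphi_k$ be the angle with $y(\varphi_k)=y$.

**Corollary 2 (Unknown variance).** *Let $\omega(\varphi)=(\Pi_k1_{\Gamma_k})(y(\varphi))\,(\sin\varphi)^{\dim N_k-1}$. Given $\mathcal F_k$, whenever $H_k$ holds,*
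$$
\int_0^{\varphi_k}\omega(\varphi)\,d\varphi\Big/\int_0^\pi\omega(\varphi)\,d\varphi\ \sim\ \mathrm{Unif}(0,1).
$$

*Proof.* Condition on $\mathcal F_k$ and $\lambda_1,\dots,\lambda_{k-1}$. By Theorem 2 and $H_k$, the density of $w_{k-1}$ on $\mathbb Re_k\oplus N_k$ is $\Pi_k1_{\Gamma_k}$ times a function of its norm. Use spherical coordinates with pole $e_k$, and condition on the norm and on $w_k/\|w_k\|$. The angle then has density proportional to $\omega$. ∎

At the first knot, this is the construction behind the $t$-spacing tests of Azaïs, De Castro and Mourareau (2018) and Azaïs, Dalmao and De Castro (2024).

## 5. Practicalities and examples

For a semialgebraic penalty, the $k$th p-value is computed as follows.

1. Read off $M_k$ from the face containing $r_k$. Regressing $r_k$ on $M_k$ gives the fit $\lambda_kc_k$ and the residual $w_k$.
2. Find $\lambda_{k+1}$ from (4) and $\mathcal V_k^\pm$ from (8). These are one-dimensional convex problems that need only evaluations of $h$.
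3. Form $J_k$ from the Jacobian of $e_k$, and evaluate (6).

No separate calculation of the curvature of $C^\circ$ is needed. In the following examples the weight has a closed form. We take $\Sigma=I$; whitening a general $\Sigma$ only changes the design.

### 5.1 Example: the lasso

If $C$ is a polyhedron, there are finitely many flags. Almost surely $\Gamma_k$ is then open in $\mathbb R^n$, so $\dim M_k=k$ and $\Pi_k$ is constant.

For the lasso, $c_k$ is the equiangular direction and (4) is least angle regression (Efron et al., 2004). Here (6) is a truncated Gaussian pivot as in Tibshirani et al. (2016), and (5) is a joint law of the kind found by Azaïs and De Castro (2022).

### 5.2 Example: the group lasso

Here $h(r)=\max_g\|X_g^Tr\|/\gamma_g$, with weights $\gamma_g>0$. Let $A_k$ be the set of groups attaining the maximum at $r_k$. On $F_k$ these groups stay tied, and the directions of the vectors $X_g^Tr$, $g\in A_k$, stay fixed. Hence $M_k$ is the column space of $X_{A_k}$. The path is group least angle regression, as in Yuan and Lin (2006).

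Given $A_1,\dots,A_k$, the vectors $\lambda_je_j$ are the projections of $y$ onto fixed orthogonal subspaces of dimensions $d_j$. The flag determines their directions. Conversely, the directions determine the flag up to finitely many choices, because $\|e_j\|$ solves the quadratic equation $\|X_g^T(c_{j-1}+e_j)\|^2=\gamma_g^2$ for an entering group $g$ with $X_g^Te_j\ne0$. Polar coordinates in these subspaces give
$$
\Pi_k\propto\prod_{j\le k}z_j^{d_j-1}.
$$
Therefore
$$
S_k=\frac{\mathbb P(\lambda_k<\sigma_k\chi_{d_k}<\mathcal V_k^+)}{\mathbb P(\mathcal V_k^-<\sigma_k\chi_{d_k}<\mathcal V_k^+)},
$$
where the probabilities refer only to the chi variable. If $h(c_j)\le1$ for $j\le k$, the limits are the neighbouring knots.

### 5.3 Nuclear norm

Return to Section 1.1, where $h(r)=s_1(X^*r)$. Let the columns of $U$ and $V$ be matched singular vectors for the top singular value of $X^*r_k$, counted with multiplicity.

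If $h$ is affine on an open segment through $r_k$, then every maximizing pair at $r_k$ remains a maximizing pair along the segment. Conversely, $h$ is linear near $r_k$ on the space of residuals that keep these singular pairs with a common singular value. Thus
$$
L_k=\{r:\ (X^*r)V=tU\text{ and }(X^*r)^TU=tV\text{ for some }t\}.
$$
The face is determined by $UV^T$, and
$$
M_k=X\big(\{UA^T+BV^T:\ A,B\text{ arbitrary}\}\big).
$$

Call step $j$ *generic* if the top singular value of $X^*r_j$ has multiplicity $j$ and $\dim M_j=j(a+b-j)$. This is a property of the flag. Other flags are covered by Lemma 4.

**Proposition 1.** *For almost every flag whose first $k$ steps are generic, with $r_j'$ as in (7),*
$$
\Pi_k(y')\propto\prod_{j=1}^kz_j^{a-b}\prod_{i=j+1}^b\big(z_j^2-s_i(X^*r_j')^2\big)\qquad\text{on }\Gamma_k .
$$
*Hence the knots have density (1).*

*Proof.* We compute $\pi_j$. Fix $\mathcal F_{j-1}$, and let $U_\perp,V_\perp$ be orthonormal complements of its singular vectors. For $w\in N_{j-1}$ put
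$$
A=U_\perp^T(X^*c_{j-1})V_\perp,\qquad Z=zA+U_\perp^T(X^*w)V_\perp .
$$
At the next knot, $z$ is the simple top singular value of $Z$, with singular pair $(u,v)$. Choose orthonormal complements $u_\perp,v_\perp$ locally smoothly. Then $\xi=(z,u,v)$ solves
$$
\Psi(\xi,w)=\big(u^TZv-z,\ \ u_\perp^TZv,\ \ v_\perp^TZ^Tu\big)=0 .
$$
These are $a+b-2j+1=d_j$ equations in $d_j$ unknowns.

The derivative $\nabla_w\Psi$ depends only on $(u,v)$. Its kernel is $N_j$, so it is onto. At a solution, the first component of $\Psi$ has zero derivative in $(u,v)$. With $Z'=u_\perp^TZv_\perp$, it follows that
$$
|\det\nabla_\xi\Psi|=(1-u^TAv)\,\det\begin{pmatrix}zI&-Z'\\-Z'^T&zI\end{pmatrix}.
$$
Here $u^TAv<1$. For $j=1$ this holds because $A=0$. For $j>1$ it holds because $r_j+\epsilon c_{j-1}\in F_{j-1}$ for small $\epsilon>0$, which gives $s_1(Z+\epsilon A)<z+\epsilon$.

By the implicit function theorem and the coarea formula, Lebesgue measure in $w$ becomes
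$$
\frac{|\det\nabla_\xi\Psi|}{\det(\nabla_w\Psi\,\nabla_w\Psi^T)^{1/2}}\ dz\,dw_j\,du\,dv .
$$
Conditioning on $F_j$ fixes $(u,v)$ up to a common sign, so only the block determinant varies. It equals $z^{a-b}\prod_i(z^2-s_i(Z')^2)$. The singular values of $Z'$ are $s_i(X^*r_j')$ for $i>j$, which proves the formula. ∎

## 6. Testing a fixed rank

Now let $X$ be the identity, so that we observe $Y=B_0+\sigma Z$ with independent standard Gaussian entries in $Z$. Rescale so that $\sigma=1$. The knots are the singular values of $Y$, with $\lambda_{b+1}=0$, and $e_k=u_kv_k^T$. Also $h(c_k)=1$, so the truncation limits are $\lambda_{k+1}$ and $\lambda_{k-1}$. By Proposition 1,
$$
J_k(z)\propto z^{a-b}\prod_{j\ne k}|z^2-\lambda_j^2|.
$$
Thus $S_k$ is the conditional singular value statistic of Choi, Taylor and Tibshirani (2017).

Its null hypothesis $H_k$ involves the sample singular vectors, and is not implied by $\operatorname{rank}(B_0)<k$. To test the rank itself, we discard the first $k-1$ knots:
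$$
\bar S_k=\frac{\displaystyle\int_{\lambda_k}^\infty z^{a-b}\prod_{j>k}(z^2-\lambda_j^2)\,\phi(z)\,dz}{\displaystyle\int_{\lambda_{k+1}}^\infty z^{a-b}\prod_{j>k}(z^2-\lambda_j^2)\,\phi(z)\,dz}.
$$

**Theorem 3.** *Let $1\le k\le b\le a$ and $0<\alpha<1$. Then*
$$
\sup_{\operatorname{rank}(B_0)<k}\mathbb P(\bar S_k\le\alpha)=\alpha .
$$
*In contrast, $\mathbb P(S_k\le\alpha)>\alpha$ for every $B_0\ne0$, whatever its rank.*

A test based on $\lambda_k$ alone is conservative by interlacing; see Johnstone (2001) for the spiked covariance version. That comparison does not settle the matter for $\bar S_k$, which also depends on the smaller singular values. We use interlacing instead to compare hazard rates along a line on which the signal has no effect.

*Proof.* *Validity.* Let $\operatorname{rank}(B_0)<k$. Put $x_j=\lambda_j^2$ and
$$
\psi(x)=x^{(a-b-1)/2}e^{-x/2}\prod_{j>k}(x-x_j)\,1\{x>x_{k+1}\}.
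$$
Then $\bar S_k=\int_{x_k}^\infty\psi\big/\int_{x_{k+1}}^\infty\psi$.

Assume for now that we are not in the case $a=b=k$. Then $\psi$ is log-concave. This is clear if $a>b$. If $a=b>k$, it follows from
$$
(\log\psi)''(x)\le\frac1{2x^2}-\frac1{(x-x_b)^2}<0.
$$

The matrix $W=Y^TY$ has density proportional to
$$
(\det W)^{(a-b-1)/2}e^{-\operatorname{tr}W/2}\,\Lambda(W),\qquad \Lambda(W)=\mathbb E_O\exp\operatorname{tr}(OYB_0^T),
$$
where $O$ is a uniform $a\times a$ orthogonal matrix. By invariance of $O$, the factor $\Lambda$ depends only on $(YB_0^T)^T(YB_0^T)=B_0WB_0^T$.

Condition on $x_{k+1},\dots,x_b$ and their eigenvectors. Let $\mathcal E$ be the $k$-dimensional orthogonal complement of those eigenvectors, and let $W_1$ be the restriction of $W$ to $\mathcal E$. The spectral decomposition has Jacobian $\prod_{i<j}(x_i-x_j)$ (Muirhead, 1982, Chapter 3). Applying this to $W$ and to $W_1$ shows that $W_1$ has conditional density proportional to
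$$
\Lambda(W)\prod_{i\le k}\psi(x_i)
$$
on the symmetric operators on $\mathcal E$.

Since $\operatorname{rank}(B_0)<\dim\mathcal E$, we can choose a unit vector $v\in\mathcal E$ with $B_0v=0$, depending only on $\mathcal E$ and $B_0$. The factor $\Lambda$ is constant along lines parallel to $vv^T$. Condition also on the line $\{W_*+svv^T:s\in\mathbb R\}$ that contains $W_1$, and write $x_1(s)\ge\dots\ge x_k(s)$ for the eigenvalues along it. The position $s$ has density
$$
p(s)\propto\prod_{i\le k}\psi(x_i(s)).
$$
The function $x_k(s)$ is nondecreasing and 1-Lipschitz, and tends to $-\infty$ as $s\to-\infty$. So $p$ is positive exactly on a half-line $(s_0,\infty)$, with $x_k(s_0)=x_{k+1}$.

Fix $s>s_0$ and $u>0$. By interlacing for a rank one update, the intervals $(x_i(s),x_i(s+u))$, $i\le k$, are disjoint subsets of $[x_k(s),\infty)$. Taking traces shows that their total length is $u$. Since $(\log\psi)'$ is nonincreasing, its integral over their union is at most its integral over $[x_k(s),x_k(s)+u]$. That is,
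$$
\frac{p(s+u)}{p(s)}\le\frac{\psi(x_k(s)+u)}{\psi(x_k(s))}.
$$

Write $\mathrm{haz}_p(s)=p(s)/\int_s^\infty p$, and likewise for $\psi$. Integrating the last display over $u>0$ gives $\mathrm{haz}_p(s)\ge\mathrm{haz}_\psi(x_k(s))$. Since $0\le x_k'\le1$,
$$
-\log\int_s^\infty p=\int_{s_0}^s\mathrm{haz}_p(t)\,dt\ \ge\ \int_{s_0}^s\mathrm{haz}_\psi(x_k(t))\,x_k'(t)\,dt=-\log\bar S_k .
$$
At the observed $s$, the variable $\int_s^\infty p$ is uniform. So $\bar S_k$ is at least as large as a uniform variable, and $\mathbb P(\bar S_k\le\alpha)\le\alpha$.

If $a=b=k$, then $\bar S_k$ is the upper tail probability of $\chi_1$ at $\lambda_k$. Take a unit vector $v$ with $B_0v=0$, and a unit vector $u$ orthogonal to $Y(v^\perp)$, chosen as a function of the restriction of $Y$ to $v^\perp$. Then $u$ is independent of $Yv\sim N(0,I)$, and
$$
\lambda_k\le\|Y^Tu\|=|u^TYv|\sim\chi_1.
$$
This proves validity in the remaining case.

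*Sharpness.* Let $B_0=t\operatorname{diag}(I_{k-1},0)$ with $t\to\infty$. Block elimination gives
$$
Y=(I+O(1/t))\,\operatorname{diag}\big(tI+Z_{11},\ Z_{22}+O(1/t)\big)\,(I+O(1/t)).
$$
So $\lambda_k,\dots,\lambda_b$ converge almost surely to the singular values of the $(a-k+1)\times(b-k+1)$ noise matrix $Z_{22}$. Hence $\bar S_k$ converges to the statistic $S_1$ of that matrix, which is uniform by Theorem 1.

*The statistic $S_k$.* The likelihood ratio of the singular values, against $B_0=0$, is
$$
\mathbb E\exp\Big(\sum_j\lambda_j\,u_j^TB_0v_j\Big),
$$
where $(u_j)$ and $(v_j)$ are independent uniform orthonormal frames. It is even in $\lambda_k$, and strictly convex in $\lambda_k$ if $B_0\ne0$. So it is strictly increasing for $\lambda_k>0$.

Given the other singular values, $\{S_k\le\alpha\}$ is an upper tail event for $\lambda_k$, with probability $\alpha$ when $B_0=0$. A strictly increasing likelihood ratio makes its probability strictly larger. ∎

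Consequently, the number of consecutive rejections among $\bar S_1,\bar S_2,\dots$ is a level $1-\alpha$ lower confidence bound for the rank, in every dimension and at every signal strength. The same holds in reduced rank regression with a design $X$ of full column rank, on applying the test to $(X^TX)^{-1/2}X^TY$.

## 7. Discussion

The exact Kac–Rice pivot is available at every knot of the least angle path, for all penalties of the form (2). Two limitations remain.

First, the least angle path is not always the solution path of (2). The two share their first knot. With white noise, they coincide for principal components, and for the lasso until a variable is dropped. For curved penalties and general designs their later knots differ, and we make no claim about the later knots of the solution path.

Second, when models are selected from a continuum, as for the nuclear norm, $H_k$ will typically fail for a nonzero signal. Theorem 1 then provides exact intervals for $\theta_k$, but not a test of the rank. Theorem 3 supplies such a test for principal components and reduced rank regression with known variance. We do not have an analogue for matrix completion.

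### 7.1 Related work on selective inference

Conditioning on a selection event, and then on all but one direction of the response, follows TLT and Lee et al. (2016). Hyun, G'Sell and Tibshirani (2018) apply this to the generalized lasso path, whose selection events are polyhedra. Truncated chi tests for selected groups appear in Loftus and Taylor (2015) and Yang et al. (2016), and the calculation in Section 5.2 is of the same kind. Fithian et al. (2015) construct independent p-values along model paths, generally by conditional simulation. Tian Harris et al. (2016) derive Jacobians for randomized convex programs at a fixed tuning parameter. Theorem 1 differs from these in covering arbitrary penalties, including those that select from a continuum of models, without randomization and with truncation to a single interval.
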